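# Nonlinear Dependent Component Analysis: A Short Proof of Identifiability

Claude

*Autonomous unpublished manuscript*

***Abstract*—This note revisits the nonlinearity removal theorem of Lyu and Fu for post-nonlinear mixtures with $M$ channels and $K$ latent components in the probability simplex. The existing proof computes a Hessian and establishes a rank condition through a Vandermonde construction. We differentiate only along the edges of the simplex and replace the construction by a count: $M-1$ homogeneous equations in $K(K-1)/2$ edge weights have a nonzero solution. The theorem is false as originally printed. We prove it on the exact range where it holds, $3\le K\le M\le K(K-1)/2$, and weaken the twice differentiability used in the existing proof to measurability. For larger $M$, the same count gives a sharp polynomial degree bound. Counterexamples show that each correction to the printed statement is needed.**

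***Index Terms*—post-nonlinear mixture, probability simplex, identifiability, functional equation, ridge function**

## I. Introduction

Recovering latent components from their mixtures is a basic task in signal processing and machine learning. A central question is *identifiability*, i.e., whether the data determine the components up to harmless ambiguities. For general nonlinear mixtures, even statistical independence does not suffice [5]. Positive results are available for the *post-nonlinear mixture* (PNM) model, in which each output of a linear system is distorted separately [6].

In applications such as hyperspectral unmixing, the components are proportions and hence dependent. Yang *et al.* [3] proposed to learn one invertible function per channel so that the transformed channels sum to one. They showed that this undoes the distortions under convexity and nonnegativity assumptions. The main theorem of Lyu and Fu [1, Theorem 2] asserts the same for a generic mixing matrix, without those assumptions. Its proof is sketched in [1] and given in the journal version [2].

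Two issues remain. First, the proof in [2] needs a specially constructed mixing matrix to certify a rank condition, and it assumes two derivatives. Second, the statement in [1] cannot be proved as printed. It omits an upper bound on the number of channels, as [2] already shows. It also needs some regularity of the learned functions, and its final clause, which removes the offsets, is incorrect.

This note addresses both. We give a proof consisting of one dimension count and one differentiation in a scalar variable. We also show that measurability is enough regularity, and we determine what survives in the cases where the printed statement fails. No result of [1]–[4] is used in the proofs.

## II. Background

### A. Model and Learning Criterion

Let $M\ge K\ge3$, and let $\boldsymbol A\in\mathbb R^{M\times K}$ have rows $\boldsymbol a_1^\top,\dots,\boldsymbol a_M^\top$. The observations are

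$$\boldsymbol x=\boldsymbol g(\boldsymbol A\boldsymbol s),\qquad \boldsymbol s\in\operatorname{int}\Delta=\{\boldsymbol s\in\mathbb R^K\mid \boldsymbol 1^\top\boldsymbol s=1,\ \boldsymbol s>\boldsymbol 0\},\tag{1}$$

where $\boldsymbol g$ acts element-wise through continuous invertible functions $g_i$. The input of $g_i$ ranges over the interval $I_i=\{\boldsymbol a_i^\top\boldsymbol s\mid\boldsymbol s\in\operatorname{int}\Delta\}$.

The criterion of [1], [3] seeks functions $f_i$, injective on $g_i(I_i)$, with $\sum_i f_i(x_i)=1$ for every observation. In terms of $h_i=f_i\circ g_i$, it reads

$$\sum_{j=1}^M h_j(\boldsymbol a_j^\top\boldsymbol s)=1\quad\forall\boldsymbol s\in\operatorname{int}\Delta,\qquad h_j\text{ injective on }I_j\quad\forall j.\tag{2}$$

Conversely, any solution of (2) gives a solution $f_i=h_i\circ g_i^{-1}$ of the criterion. Nothing constrains $h_i$ outside $I_i$, so all conclusions refer to $I_i$. We call a solution *measurable* if every $h_i$ is Lebesgue measurable. This holds whenever the $f_i$ are Borel, e.g., continuous or monotone.

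"Almost every $\boldsymbol A$" refers to Lebesgue measure. Such statements hold almost surely under any joint (absolutely) continuous distribution, even when the rows are dependent. The exceptional sets below do not depend on $\boldsymbol f$ or $\boldsymbol g$.

Recall that a nonzero homogeneous polynomial $P$ is nonzero almost everywhere. Indeed, if $P(\boldsymbol v)\ne0$, then $t\mapsto P(\boldsymbol z+t\boldsymbol v)$ has leading coefficient $P(\boldsymbol v)$, so every line parallel to $\boldsymbol v$ contains finitely many zeros.

### B. Nonlinearity Removal: Prior Art

Theorem 2 of [1] claims that for all $M\ge K\ge3$ and almost every $\boldsymbol A$, every solution of (2) has the form $h_i(y)=c_iy+d_i$. It further claims that $h_i(y)=\alpha_iy$ if $\sum_id_i\ne0$. The journal version establishes the first claim in the following form.

**Theorem 1** *[2, Theorem 2] Let $3\le K\le M\le K(K-1)/2$. For almost every $\boldsymbol A$, every twice differentiable solution of (2) is affine.*

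The proof in [2], which is the simplest we are aware of, has four steps:

1. Eliminate $s_K$ and show that the remaining coordinates vary freely.
2. Arrange all pure and mixed second partial derivatives into a linear system whose rows are Hadamard products.
3. Specialize $\boldsymbol A$ to a Vandermonde matrix whose nodes have distinct pairwise products, to obtain a nonsingular $M\times M$ submatrix. This is written out when $M$ is a triangular number.
4. Deduce that the corresponding determinant is nonzero almost everywhere.

The later work [4] treats a related criterion by a similar system, using Khatri–Rao products and Kruskal ranks.

Equation (2) is also a relation among ridge functions, and our tools have precedents in that literature. Khatri and Rao [7] gave conditions under which continuous solutions of such equations are polynomials of a prescribed degree. Annihilating ridge functions by a differential operator whose symbol vanishes on their directions is classical [8], [9]. Smoothness and uniqueness of ridge representations are studied in [10], [11], and passing from measurable to smooth solutions is a standard method for functional equations [12]. Differentiating (2) twice is the idea of [1]–[3]. Our contribution is the short route through these ideas that the edges of the simplex provide.

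## III. Proposed Approach

### A. Nonlinearity Removal

The simplex has $K(K-1)/2$ edges, with directions $\boldsymbol e_k-\boldsymbol e_l$ for $k<l$. Given edge weights $\boldsymbol w=(w_{kl})_{k<l}$, define

$$Q_{\boldsymbol w}(\boldsymbol z)=\sum_{k<l}w_{kl}(z_k-z_l)^2 .$$

The first lemma says that the weights can be chosen to single out any one channel.

**Lemma 1** *Let $M\le K(K-1)/2$. For almost every $\boldsymbol A$ and each $i$, there is a $\boldsymbol w$ such that $Q_{\boldsymbol w}(\boldsymbol a_i)\neq0$ and $Q_{\boldsymbol w}(\boldsymbol a_j)=0$ for all $j\ne i$.*

*Proof:* Fix the rows $\boldsymbol a_j$ with $j\neq i$. The conditions $Q_{\boldsymbol w}(\boldsymbol a_j)=0$ are $M-1$ homogeneous linear equations in more than $M-1$ unknowns, so they have a solution $\boldsymbol w\ne\boldsymbol 0$. The polynomial $Q_{\boldsymbol w}$ is nonzero, because its coefficient of $z_kz_l$ is $-2w_{kl}$. Hence $Q_{\boldsymbol w}(\boldsymbol a_i)\ne0$ for almost every $\boldsymbol a_i$. Fubini's theorem finishes the proof; the exceptional set is Borel, since it is defined by an equality of matrix ranks. ■

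The second lemma serves only to go beyond Theorem 1. A reader who assumes twice differentiability, as [2] does, can skip it.

**Lemma 2** *Let $K\ge3$. For almost every $\boldsymbol A$, every measurable solution of (2) is infinitely differentiable.*

*Proof:* Fix $i$, and let

$$\boldsymbol v=[a_{i2}-a_{i3},\ a_{i3}-a_{i1},\ a_{i1}-a_{i2},\ 0,\dots,0]^\top,$$

so that $\boldsymbol 1^\top\boldsymbol v=\boldsymbol a_i^\top\boldsymbol v=0$. The quantities $\beta_j=\boldsymbol a_j^\top\boldsymbol v$ (for $j\ne i$) and $\gamma_j=a_{j1}-a_{j2}$ (for all $j$) are nonzero homogeneous polynomials in $\boldsymbol A$. We may therefore assume that none of them vanishes.

Fix $\boldsymbol s\in\operatorname{int}\Delta$ and put $u_j(t)=h_j(\boldsymbol a_j^\top\boldsymbol s+\beta_jt)$. For some $\delta>0$, evaluating (2) at $\boldsymbol s+\sigma(\boldsymbol e_1-\boldsymbol e_2)+t\boldsymbol v$ gives

$$h_i(\boldsymbol a_i^\top\boldsymbol s+\gamma_i\sigma)=1-\sum_{j\ne i}u_j(t+\sigma\gamma_j/\beta_j),\qquad|\sigma|,|t|\le\delta.\tag{3}$$

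By Lusin's theorem, translation of a measurable function is continuous in measure on bounded intervals. So as $\sigma\to0$, the right side of (3) converges in measure on $|t|\le\delta$ to its value at $\sigma=0$. The left side does not depend on $t$, so it converges as a number. Since $i$ and $\boldsymbol s$ are arbitrary, every $h_i$ is continuous.

Now integrate (3) in $t$ against a smooth $\varphi$ with integral one and compact support in $(-\delta,\delta)$. The left side is unchanged. The $j$th term on the right becomes $\int u_j(t)\varphi(t-\sigma\gamma_j/\beta_j)\,dt$, which is smooth in $\sigma$ near $0$. Thus $h_i$ is smooth near $\boldsymbol a_i^\top\boldsymbol s$. ■

We can now prove the main theorem.

**Theorem 2 (Nonlinearity Removal)** *Let $3\le K\le M\le K(K-1)/2$. For almost every $\boldsymbol A$, every measurable solution of (2) satisfies*

$$h_i(y)=f_i\circ g_i(y)=c_iy+d_i,\qquad y\in I_i,\quad i=1,\dots,M,$$

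*with constants $c_i\ne0$ and $d_i$.*

*Proof:* By Lemma 2, the $h_j$ are twice differentiable. Replace $\boldsymbol s$ by $\boldsymbol s+t(\boldsymbol e_k-\boldsymbol e_l)$ in (2), and differentiate twice at $t=0$:

$$\sum_{j=1}^M(a_{jk}-a_{jl})^2\,h_j''(\boldsymbol a_j^\top\boldsymbol s)=0.\tag{4}$$

Fix $i$, and add these equations with the weights $w_{kl}$ of Lemma 1:

$$0=\sum_{j=1}^MQ_{\boldsymbol w}(\boldsymbol a_j)\,h_j''(\boldsymbol a_j^\top\boldsymbol s)=Q_{\boldsymbol w}(\boldsymbol a_i)\,h_i''(\boldsymbol a_i^\top\boldsymbol s).$$

Hence $h_i''=0$ on the interval $I_i$, so $h_i$ is affine there. Injectivity gives $c_i\ne0$. ■

Under the hypotheses of Theorem 1, the entire proof is Lemma 1 and these two displays. The equations (4) carry the same information as the Hessian system of [2], but they need no elimination of coordinates and no mixed derivatives. The count in Lemma 1 replaces the Vandermonde matrix, the choice of its nodes and the selection of a minor. It also treats all admissible $M$ at once, and it explains the bound on $M$: each edge supplies one equation.

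### B. Latent Component Identification

The last clause of [1, Theorem 2] is used there to reduce (1) to a linear mixture model. That clause is false (Example 3), but the reduction holds with no condition on the offsets.

**Corollary 1** *In the setting of Theorem 2, for almost every $\boldsymbol A$ and every measurable solution, there is a nonsingular $\boldsymbol W\in\mathbb R^{M\times M}$ such that $\boldsymbol f(\boldsymbol x)=\boldsymbol W\boldsymbol A\boldsymbol s$ for all $\boldsymbol s\in\operatorname{int}\Delta$.*

*Proof:* Almost every $\boldsymbol A$ has rank $K$. Let $\boldsymbol C=\operatorname{Diag}(c_1,\dots,c_M)$ and $\boldsymbol B=\boldsymbol C\boldsymbol A+\boldsymbol d\boldsymbol 1^\top$, so that $\boldsymbol f(\boldsymbol x)=\boldsymbol B\boldsymbol s$. Since $\operatorname{int}\Delta$ spans $\mathbb R^K$, (2) gives $\boldsymbol 1^\top\boldsymbol B=\boldsymbol 1^\top$. If $\boldsymbol B\boldsymbol z=\boldsymbol 0$, then $\boldsymbol 1^\top\boldsymbol z=0$, so $\boldsymbol C\boldsymbol A\boldsymbol z=\boldsymbol 0$ and $\boldsymbol z=\boldsymbol 0$. Thus $\boldsymbol A$ and $\boldsymbol B$ both have independent columns, and some nonsingular $\boldsymbol W$ satisfies $\boldsymbol B=\boldsymbol W\boldsymbol A$. ■

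This form of the conclusion appears in [3, Remark 1] under the extra condition $\sum_id_i\ne1$. It provides the full-rank linear mixture to which volume minimization [13] is then applied.

### C. Arbitrary Number of Channels

The same count gives the sharp statement over the whole range $M\ge K\ge3$ considered in [1]. Let

$$n_r=\binom{K+r-2}{r},\qquad\boldsymbol b_j=[a_{j1}-a_{jK},\dots,a_{j,K-1}-a_{jK}]^\top .$$

Here $n_r$ is the dimension of the space of homogeneous polynomials of degree $r$ in $K-1$ variables. In particular, $n_2=K(K-1)/2$.

**Theorem 3** *Let $M\ge K\ge3$, and let $r$ be the least positive integer with $n_r\ge M$. For almost every $\boldsymbol A$ and every measurable solution of (2), each $h_i$ is a polynomial of degree at most $r-1$ on $I_i$.*

*Proof:* Fix $i$ and the rows $\boldsymbol a_j$ with $j\ne i$. Since $M-1<n_r$, some nonzero homogeneous $P$ of degree $r$ vanishes at all $\boldsymbol b_j$ with $j\ne i$. We have $P(\boldsymbol b_i)\ne0$ for almost every $\boldsymbol a_i$. As in Lemma 1, such a $P$ therefore exists for almost every $\boldsymbol A$.

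Let $\partial_k$ denote differentiation along $\boldsymbol e_k-\boldsymbol e_K$. By Lemma 2, we may apply $P(\partial_1,\dots,\partial_{K-1})$ to (2), which gives

$$0=\sum_{j=1}^MP(\boldsymbol b_j)\,h_j^{(r)}(\boldsymbol a_j^\top\boldsymbol s)=P(\boldsymbol b_i)\,h_i^{(r)}(\boldsymbol a_i^\top\boldsymbol s).$$

Hence $h_i^{(r)}=0$ on $I_i$. ■

To obtain affine functions when $M$ is large, [2] imposes the criterion separately on blocks of $K$ channels. Theorem 2 applies to each block, so this remedy also works for measurable solutions.

## IV. Counterexamples

We now show that each departure from the statement in [1] is forced. Let $M\ge K\ge3$ and $\boldsymbol\lambda=\boldsymbol A(\boldsymbol A^\top\boldsymbol A)^{-1}\boldsymbol 1$. Then

$$\sum_{j=1}^M\lambda_j\boldsymbol a_j^\top\boldsymbol s=1\qquad\forall\boldsymbol s\in\operatorname{int}\Delta.\tag{5}$$

Each $\lambda_j$ is a ratio of homogeneous polynomials in $\boldsymbol A$. It is positive when the rows of $\boldsymbol A$ are standard unit vectors and all $K$ of these occur. Hence, for almost every $\boldsymbol A$, all $\lambda_j$ are defined and nonzero, and $h_j(y)=\lambda_jy$ solves (2). The examples apply to every such $\boldsymbol A$.

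**Example 1 (The bound on $M$).** Let $m\ge2$ and $M>n_m$. The $M$ forms $(\boldsymbol b_j^\top\boldsymbol z)^m$ are linearly dependent, say $\sum_j\mu_j(\boldsymbol b_j^\top\boldsymbol z)^m=0$ with $\boldsymbol\mu\ne\boldsymbol 0$. For $\boldsymbol z=[s_1,\dots,s_{K-1}]^\top$ we have $\boldsymbol b_j^\top\boldsymbol z=\boldsymbol a_j^\top\boldsymbol s-a_{jK}$. By (5), the functions

$$h_j(y)=\lambda_jy+\varepsilon\mu_j(y-a_{jK})^m$$

satisfy the equation in (2). For small $\varepsilon\ne0$, each is strictly monotone on the bounded interval $I_j$, and at least one has degree $m$.

With $m=2$, the affine conclusion fails whenever $M>K(K-1)/2$. This case is due to [2, Theorem 3]. With $m=r-1$, the bound in Theorem 3 is attained for $r\ge3$. For $r=2$, it is attained by $h_j(y)=\lambda_jy$.

**Example 2 (Regularity).** Take a basis of $\mathbb R$ over $\mathbb Q$ containing $1$. Let $\psi$ be the $\mathbb Q$-linear bijection that swaps two basis elements other than $1$ and fixes the rest. The functions $h_j(y)=\psi(\lambda_jy)$ are injective, and (5) gives $\sum_jh_j(\boldsymbol a_j^\top\boldsymbol s)=\psi(1)=1$. If some $h_j$ were affine on an interval, the additive map $\psi$ would be continuous, and hence the identity. So invertibility alone does not suffice for any $M\ge K\ge3$.

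**Example 3 (The offsets).** By (5), the functions

$$h_j(y)=\frac{\lambda_j}{2}\,y+\frac1{2M}$$

solve (2). Here $\sum_jd_j=1/2$, yet no $h_j$ has the form $\alpha_jy$. Thus the last clause of [1, Theorem 2] fails. So does the variant in [2, Theorem 2], which asserts that $\boldsymbol W$ can be taken diagonal when $\sum_jd_j\ne1$.

## V. Conclusion

Nonlinearity removal on the simplex follows from one equation per edge and a choice of weights that cancels all channels but one. This proves the theorem of Lyu and Fu for every pair $M\ge K\ge3$ for which it is true, assuming only measurable solutions. With more channels than edges, the criterion still forces polynomial solutions, and the same argument gives their largest possible degree.

## References

[1] Q. Lyu and X. Fu, "Nonlinear dependent component analysis: Identifiability and algorithm," in *Proc. EUSIPCO 2020*.

[2] Q. Lyu and X. Fu, "Identifiability-guaranteed simplex-structured post-nonlinear mixture learning via autoencoder," *IEEE Trans. Signal Process.*, vol. 69, 2021. Numbering follows arXiv:2106.09070.

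[3] B. Yang, X. Fu, N. D. Sidiropoulos, and K. Huang, "Learning nonlinear mixtures: Identifiability and algorithm," arXiv:1901.01568, 2019.

[4] Q. Lyu and X. Fu, "Provable subspace identification under post-nonlinear mixtures," in *Proc. NeurIPS 2022*, arXiv:2210.07532.

[5] A. Hyvärinen and P. Pajunen, "Nonlinear independent component analysis: Existence and uniqueness results," *Neural Networks*, vol. 12, no. 3, pp. 429–439, 1999.

[6] A. Taleb and C. Jutten, "Source separation in post-nonlinear mixtures," *IEEE Trans. Signal Process.*, vol. 47, no. 10, pp. 2807–2820, 1999.

[7] C. G. Khatri and C. R. Rao, "Solutions to some functional equations and their applications to characterization of probability distributions," *Sankhyā A*, vol. 30, no. 2, pp. 167–180, 1968.

[8] P. Diaconis and M. Shahshahani, "On nonlinear functions of linear combinations," *SIAM J. Sci. Stat. Comput.*, vol. 5, no. 1, pp. 175–191, 1984.

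[9] V. Ya. Lin and A. Pinkus, "Fundamentality of ridge functions," *J. Approx. Theory*, vol. 75, pp. 295–311, 1993.

[10] M. D. Buhmann and A. Pinkus, "Identifying linear combinations of ridge functions," *Adv. Appl. Math.*, vol. 22, pp. 103–118, 1999.

[11] A. Pinkus, "Smoothness and uniqueness in ridge function representation," *Indag. Math.*, vol. 24, no. 4, pp. 725–738, 2013.

[12] A. Járai, *Regularity Properties of Functional Equations in Several Variables*. Springer, 2005.

[13] X. Fu, W.-K. Ma, K. Huang, and N. D. Sidiropoulos, "Blind separation of quasi-stationary sources: Exploiting convex geometry in covariance domain," *IEEE Trans. Signal Process.*, vol. 63, no. 9, pp. 2306–2320, 2015.
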